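# SUBLOGARITHMIC BARRIERS IN A BUNDLE METHOD FOR MONOTONE VARIATIONAL INEQUALITIES ON BOUNDED SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bundle method of Salmon, Strodiot and Nguyen for multivalued variational inequalities uses a quickly vanishing barrier to keep its iterates interior. We determine for which barriers $\varepsilon_k\sum_i\theta(-g_i(x))$, with $\varepsilon_k\downarrow0$, the iterates converge. The feasible set is bounded and has a Slater point, and its constraints are nondegenerate (a polytope, or one strongly convex constraint, is enough). The steps $\lambda_k$ are square summable but not summable, and are normalized by the current operator value. We prove that the method converges for every maximal monotone problem if and only if $s\theta'(s)\to0$ as $s\downarrow0$ and $\sum\lambda_k\varepsilon_k=+\infty$. The convergence is then strong in Hilbert space, and the operator need not be paramonotone, weakly closed or bounded. The logarithmic and inverse barriers fail this test for every choice of weights. We also treat problems with bounded data and a gap function, when the auxiliary function has a weakly continuous gradient and $s\theta'(s)$ is monotone near zero. Weak convergence holds for all of them if and only if $s\theta'(s)\to0$ or $\sum\lambda_k\rho_k<+\infty$, where $\varepsilon_k|\theta'(\rho_k)|=1$.

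**Key words.** variational inequality, maximal monotone operator, bundle method, barrier function, paramonotone operator, strong convergence

**AMS subject classifications.** 65K15, 47H05, 90C25

## 1. Introduction.

Let $H$ be a real Hilbert space, $F$ a monotone multivalued operator on $H$ and $\varphi$ a lower semicontinuous proper convex function. Given convex functions $g_1,\dots,g_m$, set $C=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$. Our subject is the problem

$$(P)\quad\text{find }x^*\in C,\ r^*\in F(x^*)\text{ with }\ \langle r^*,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge0\ \text{ for all }x\in C.$$

Salmon, Strodiot and Nguyen [18] solve $(P)$ by Cohen's auxiliary problem principle [11]. Each iteration evaluates $F$ once, replaces $\varphi$ by a bundle model, and replaces the constraints by a barrier $\psi^k$. Their theory has two main requirements.

The first is a gap function. They obtain one when $F$ is strongly monotone, or is a subdifferential, or is paramonotone, weakly closed and Lipschitz continuous. Paramonotonicity is the usual hypothesis for such one-step methods [6]. For a single-valued monotone $F$, it means that $\langle F(x)-F(y),x-y\rangle=0$ implies $F(x)=F(y)$.

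The second is that the barrier vanish fast. Each solution $x^*$ must admit interior points $w^k$ with

$$\sum\|w^k-x^*\|<+\infty,\qquad\sum\psi^k(w^k)<+\infty.\tag{1.1}$$

Thus the barrier is treated as an error to be removed. We ask what it does when it is allowed to act: *for which barriers, and at which rates of decay, do the iterates converge?* We consider

$$\psi^k=\varepsilon_kb,\qquad b(x)=\sum_{i=1}^m\theta(-g_i(x)),\qquad\varepsilon_k\downarrow0,$$

where $\theta$ is a *generator*: a $C^2$ function on $(0,+\infty)$ with $\theta'<0<\theta''$ and $\theta(0+)=+\infty$. The classical generators are $-\log s$ (which is truncated in [18]) and $1/s$.

Several related facts are known. A slowly vanishing Tikhonov term forces strong convergence for monotone operators [4, 8]. For the continuous flow, Cominetti, Peypouquet and Sorin [13] need only a nonintegrable weight of bounded variation. Other slowly vanishing convex terms select their minimizers over the solution set [2, 7, 10]. This presupposes that the term is finite somewhere on that set, whereas a barrier is infinite on all of it when the solutions lie on the boundary.

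For barriers in convex programming, one either tracks the central path [3] or adds hypotheses on the data [12]. Central paths for variational inequalities are studied in [15, 16]. They can oscillate even for smooth convex programs [14]. For fast decay, Attouch, Cabot and Czarnecki [2] give a general integrability condition for the ergodic convergence of monotone flows.

Our answer involves two quantities:

$$E(s)=s|\theta'(s)|,\qquad\rho_k\text{ defined by }\varepsilon_k|\theta'(\rho_k)|=1.$$

The number $\rho_k$ exists for large $k$, decreases to zero and satisfies $\rho_k=\varepsilon_kE(\rho_k)$. We call $\theta$ *sublogarithmic* if $E(s)\to0$ as $s\downarrow0$. For instance, the generator $(1+\log(1+1/s))^\alpha$, $\alpha>0$, is sublogarithmic exactly when $\alpha<1$.

Let $\lambda_k$ denote the steps before normalization. On bounded sets with nondegenerate constraints (Assumptions (I) and (II) below), Theorem 4.6 states the following.

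- The iterates converge for all maximal monotone problems if and only if $\theta$ is sublogarithmic **and** $\sum\lambda_k\varepsilon_k=+\infty$. They then converge strongly.
- Let $E$ be monotone near zero. The iterates converge weakly for all problems satisfying the gap function hypotheses of [18] (Assumption (III)) if and only if $\theta$ is sublogarithmic **or** $\sum\lambda_k\rho_k<+\infty$.

So the barrier can replace paramonotonicity, provided it is sublogarithmic and vanishes slowly. The sufficiency of $\sum\lambda_k\rho_k<+\infty$ follows from a quasi-Fejér argument of the kind used in [2, 18]. To our knowledge, the sublogarithmic theorem and the necessity statements are new.

Section 2 describes the algorithm and derives two estimates. Section 3 proves the convergence results. Section 4 constructs the counterexamples and gives the classification. We write $\psi_C$ for the indicator function of $C$, and $M$ for constants that may change from line to line. Standard facts on monotone operators are taken from [5].

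## 2. The algorithm and two estimates.

The following assumption is in force throughout.

**Assumption (I):**

(i) each $g_i:H\to\mathbb R$ is convex and continuous, $C$ is bounded, and some $w$ satisfies $g_i(w)<0$ for all $i$;

(ii) $C\subseteq\operatorname{dom}\varphi$, $\operatorname{int}C\subseteq\operatorname{dom}F$, and $A=F+\partial(\varphi+\psi_C)$ is maximal monotone;

(iii) the auxiliary function $h$ is differentiable and strongly convex with modulus $\beta$ on a convex neighborhood of $C$, and $\nabla h$ is $\Lambda$-Lipschitz on $C$.

By [17], $A$ is maximal if $F$ is maximal, or if $F$ is single-valued and continuous on $C$. As $\operatorname{dom}A$ is bounded, the solution set $S=A^{-1}(0)$ is nonempty, closed and convex.

Put $c_i=-g_i$. Then $\operatorname{int}C=\{x\mid c_i(x)>0\text{ for all }i\}$, and we set $b=+\infty$ outside this set. Each $c_i$ has a continuous affine majorant, so $0\le c_i\le R$ on $C$ for some $R$. The function $D(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle$ satisfies

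$$\tfrac\beta2\|u-x\|^2\le D(u,x)\le\tfrac\Lambda2\|u-x\|^2\quad\text{on }C\times C.$$

The parameters $\lambda_k>0$, $\varepsilon_k>0$ and $\Delta_k\ge0$ always satisfy

$$\sum\lambda_k=+\infty,\quad\sum\lambda_k^2<+\infty,\quad\sum\lambda_k\Delta_k<+\infty,\quad\varepsilon_{k+1}\le\varepsilon_k\to0.\tag{2.1}$$

**Algorithm.** Start from $x^0\in\operatorname{int}C$. At iteration $k$:

*Step 1.* Choose $r^k\in F(x^k)$ and set $\mu_k=\lambda_k/\max\{1,\|r^k\|\}$.

*Step 2.* Find a piecewise linear convex function $\varphi^k$ such that the point

$$x^{k+1}=\operatorname{argmin}_{x\in C}\{\varphi^k(x)+\langle r^k,x\rangle+\varepsilon_kb(x)+\mu_k^{-1}D(x,x^k)\}\tag{2.2}$$

satisfies

$$\varphi^k\le\varphi,\qquad\varphi(x^{k+1})-\varphi^k(x^{k+1})\le\Delta_k.\tag{2.3}$$

The minimizer in (2.2) exists, is unique and lies in $\operatorname{int}C$. If $\Delta_k>0$ and $\partial\varphi$ is bounded on $\operatorname{int}C$, the bundle procedure completes Step 2 after finitely many trials [18, Proposition 2.1]. We use only (2.3).

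**Remark.** The normalization in Step 1 is that of [1]. In [18], $\lambda_k$ is divided by $\max\{1,\|r^0\|,\dots,\|r^k\|\}$. Our proofs need only $\mu_k\max\{1,\|r^k\|\}\le\lambda_k$ and the conclusion of Lemma 2.2. They therefore cover that rule as well when $F$ is bounded on $\operatorname{int}C$. In the examples of §4 the two rules coincide.

For $x\in\operatorname{int}C$ and $u\in C$, define

$$B(x,u)=\sum_{i=1}^m|\theta'(c_i(x))|\,(c_i(x)-c_i(u)).$$

Clearly $B(x,u)\le\sum_iE(c_i(x))$. By convexity of $\theta$, the $i$th term of $B(x,u)$ is also at most $\theta(c_i(u))-\theta(c_i(x))$. We write $d_k=\|x^{k+1}-x^k\|$ and $t_k=\sum_{j<k}\mu_j$.

**LEMMA 2.1.** *For all $u\in C$,*

$$\begin{aligned}&D(u,x^{k+1})-D(u,x^k)+\tfrac\beta2d_k^2\\&\qquad\le\mu_k[\langle r^k,u-x^{k+1}\rangle+\varphi(u)-\varphi(x^{k+1})+\Delta_k+\varepsilon_kB(x^{k+1},u)].\end{aligned}\tag{2.4}$$

*If $a\in A(u)$, there is a summable sequence $e_k\ge0$, depending on $(u,a)$, such that*

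$$D(u,x^{k+1})-D(u,x^k)\le\mu_k[\langle a,u-x^{k+1}\rangle+\varepsilon_kB(x^{k+1},u)]+e_k.\tag{2.5}$$

*Proof.* Let $x=x^{k+1}$ and $0<\tau<1$. Since $c_i$ is concave and $\theta$ is decreasing,

$$b(x+\tau(u-x))\le\sum_i\theta\big(c_i(x)+\tau(c_i(u)-c_i(x))\big)=b(x)+\tau B(x,u)+o(\tau).$$

Compare the objective of (2.2) at $x$ and at $x+\tau(u-x)$, and let $\tau\downarrow0$. This gives

$$0\le\mu_k[\varphi^k(u)-\varphi^k(x)+\langle r^k,u-x\rangle+\varepsilon_kB(x,u)]+\langle\nabla h(x)-\nabla h(x^k),u-x\rangle.$$

The last term equals $D(u,x^k)-D(u,x)-D(x,x^k)$, so (2.4) follows from (2.3).

Now write $a=r+\zeta$ with $r\in F(u)$ and $\zeta\in\partial(\varphi+\psi_C)(u)$. Then $\varphi(u)-\varphi(x)\le\langle\zeta,u-x\rangle$. By monotonicity,

$$\mu_k\langle r^k-r,u-x\rangle\le\mu_k\langle r^k-r,x^k-x\rangle\le(1+\|r\|)\lambda_kd_k.$$

Hence (2.5) holds with $e_k=(1+\|r\|)^2\lambda_k^2/(2\beta)+\lambda_k\Delta_k$. □

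The next lemma shows that large values of $F$ cannot stall the method.

**LEMMA 2.2.** *We have $\sum\mu_k=+\infty$. If $\sum\lambda_k\varepsilon_k=+\infty$, then $\sum\mu_k\varepsilon_k=+\infty$.*

*Proof.* A monotone operator is locally bounded at interior points of its domain. So $F$ is bounded on a closed ball in $\operatorname{int}C$ with center $w$ and some radius $\varrho>0$. By monotonicity, $\langle r^k,u-x^k\rangle\le M$ for all $u$ in this ball, that is,

$$\langle r^k,w-x^k\rangle\le M-\varrho\|r^k\|.$$

Moreover, $\varphi$ is bounded below on $C$, and $B(x,w)\le b(w)-m\theta(R)$. Thus (2.4) gives

$$D(w,x^{k+1})-D(w,x^k)\le-\varrho\mu_k\|r^k\|+M\mu_k+\lambda_k^2/(2\beta)+\lambda_k\Delta_k.$$

Summing and using $\lambda_k\le\mu_k+\mu_k\|r^k\|$, we find $M$ such that $\sum_{k\le n}(\lambda_k-M\mu_k)\le M$ for all $n$. This proves the first claim. Since $\varepsilon_k$ is nonincreasing, summation by parts gives $\sum_{k\le n}\varepsilon_k(\lambda_k-M\mu_k)\le M\varepsilon_0$, which proves the second. □

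## 3. Convergence results.

We first treat slowly vanishing sublogarithmic barriers, then quickly vanishing barriers, and finally the slowly vanishing logarithmic barrier.

A barrier cannot act along a segment on which it is constant. The next assumption excludes such segments.

**Assumption (II):** one of the following holds.

(i) $H$ is finite dimensional, and $C$ contains no nontrivial segment on which all the $g_i$ are constant;

(ii) one of the constraints, say $g_1$, is strongly convex.

Case (i) covers polytopes given by affine inequalities. Case (ii) can always be arranged by adding a redundant ball constraint.

As in the theory of central paths [16], we separate the constraints that are active on all of $S$ from the others. Let $I=\{i\mid c_i=0\text{ on }S\}$ and let $J$ be its complement. Put $b_J=\sum_{i\in J}\theta\circ c_i$, with value $+\infty$ unless $c_i>0$ for all $i\in J$. By convexity, $b_J$ is finite somewhere on the weakly compact set $S$, so it has a minimizer $x^c$ there. Since $\theta$ is decreasing and strictly convex,

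$$b_J\text{ finite and affine on a segment}\ \Longrightarrow\ c_i\text{ is constant on it for all }i\in J.\tag{3.1}$$

Under Assumption (II), $x^c$ is therefore unique. We call it the *center* of $S$.

The first lemma is a form of Bruck's ergodic argument [9].

**LEMMA 3.1.** *Suppose that $E$ is bounded on $(0,R]$. Let $j_p\le n_p$ satisfy $j_p\to+\infty$ and $T_p=\sum_{k=j_p}^{n_p}\mu_k\to+\infty$. Then every weak limit point of $\bar x^p=T_p^{-1}\sum_{k=j_p}^{n_p}\mu_kx^{k+1}$ lies in $S$.*

*Proof.* Let $a\in A(u)$. Summing (2.5) gives $\langle a,u-\bar x^p\rangle\ge-M/T_p-M\varepsilon_{j_p}$. So a weak limit point $\bar x$ satisfies $\langle a,u-\bar x\rangle\ge0$ for all $(u,a)$ in the graph of $A$. By maximality, $0\in A(\bar x)$. □

Lemma 3.1 concerns averages only. To use it, we bound the effect of the barrier by a *concave* function.

**LEMMA 3.2.** *Suppose that $\theta$ is sublogarithmic and that Assumption (II) holds. For each $\alpha>0$ there exist $\eta>0$ and a continuous concave function $G$, bounded on $C$ and nonpositive on $S$, such that*

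$$B(x,x^c)\le G(x)-2\eta\quad\text{whenever }x\in\operatorname{int}C\text{ and }D(x^c,x)\ge\alpha.$$

*Proof.* As $b_J$ is continuous at $x^c$, there is $\zeta\in\partial b_J(x^c)$ with $\langle\zeta,z-x^c\rangle\ge0$ for all $z\in S$. Let

$$q(x)=b_J(x)-b_J(x^c)-\langle\zeta,x-x^c\rangle\ge0.$$

We claim that there exist $\eta>0$ and a continuous affine function $\ell$, vanishing on $S$, such that

$$q(x)+\ell(x)\ge3\eta\quad\text{whenever }x\in C\text{ and }D(x^c,x)\ge\alpha.\tag{3.2}$$

In case (i), take $z^0$ in the relative interior of $S$. For $i\in I$, let $\ell_i\ge c_i$ be affine with $\ell_i(z^0)=0$. Since $\ell_i\ge0$ on $C$, it vanishes on $S$. Put $\ell=\sum_{i\in I}\ell_i$.

Suppose that $q+\ell$ vanishes at some $x\in C\setminus\{x^c\}$. Then $q$ and all the $\ell_i$ vanish on $[x^c,x]$. On this segment, $c_i$ is constant for $i\in J$ by (3.1), and $0\le c_i\le\ell_i=0$ for $i\in I$. This contradicts (i). Now (3.2) follows from lower semicontinuity and compactness.

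In case (ii), suppose first that $1\in I$. Then $S=\{x^c\}$. An affine majorant $\ell$ of $c_1$ with $\ell(x^c)=0$ satisfies $\ell(x)\ge c_1(x)+\sigma\|x-x^c\|^2$ for some $\sigma>0$, which gives (3.2). If $1\in J$, then $\theta\circ c_1$ is strongly convex on $C\cap\operatorname{dom}b_J$, because $|\theta'|\ge|\theta'(R)|$ on $(0,R]$. So $q(x)\ge\sigma\|x-x^c\|^2$ on $C$ for some $\sigma>0$, and (3.2) holds with $\ell=0$. The claim is proved.

Since $\theta$ is sublogarithmic, there is $M\ge0$ with $E(s)\le\eta/m+Ms$ on $(0,R]$. The terms of $B(x,x^c)$ with $i\in I$ equal $E(c_i(x))$, and the others add up to at most $b_J(x^c)-b_J(x)$. Hence

$$B(x,x^c)\le\eta+M\sum_{i\in I}c_i(x)-q(x)-\langle\zeta,x-x^c\rangle.$$

By (3.2), the function $G=\ell+M\sum_{i\in I}c_i-\langle\zeta,\cdot-x^c\rangle$ has the required properties. □

**THEOREM 3.3.** *Suppose that Assumptions (I) and (II) hold, that $\theta$ is sublogarithmic and that $\sum\lambda_k\varepsilon_k=+\infty$. Then $x^k$ converges strongly to the center $x^c$.*

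*Proof.* Fix $\alpha>0$, and take $\eta$ and $G$ from Lemma 3.2. We first show that there exist $j_0$ and $M$ such that

$$\sum_{k=j}^n\mu_k[G(x^{k+1})-\eta]\le M\quad\text{for all }n\ge j\ge j_0.\tag{3.3}$$

Otherwise, for each $p$ there are $n_p\ge j_p\ge p$ for which the sum exceeds $p$. Since $G$ is bounded on $C$, we have $T_p\to+\infty$ in the notation of Lemma 3.1. By Jensen's inequality, $G(\bar x^p)\ge\eta$. As $G$ is weakly upper semicontinuous, a weak limit point $\bar x$ satisfies $G(\bar x)\ge\eta$. But $\bar x\in S$ by Lemma 3.1, a contradiction.

By (3.3) and summation by parts,

$$\sum_{k=j}^n\mu_k\varepsilon_k[G(x^{k+1})-\eta]\le M\varepsilon_j.$$

Put $V_k=D(x^c,x^k)$ and apply (2.5) with $(u,a)=(x^c,0)$. If $n\ge j\ge j_0$ and $V_{j+1},\dots,V_{n+1}\ge\alpha$, we obtain

$$V_{n+1}\le V_j+M\varepsilon_j+\sum_{k\ge j}e_k-\eta\sum_{k=j}^n\mu_k\varepsilon_k.\tag{3.4}$$

By Lemma 2.2, the last sum tends to $+\infty$ with $n$. Hence $V_j<\alpha$ for infinitely many $j$.

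For large $n$ with $V_{n+1}\ge\alpha$, apply (3.4) with the last index $j\le n$ for which $V_j<\alpha$. This index tends to infinity with $n$, so $\limsup V_n\le\alpha$. Since $\alpha$ is arbitrary, $V_n\to0$. □

We turn to quickly vanishing barriers, under hypotheses taken from [18, Theorem 3.10].

**Assumption (III):**

(i) for some $L$, $F$ is bounded by $L$ on $\operatorname{int}C$ and $\varphi$ is $L$-Lipschitz on $C$;

(ii) there exist $x^*\in S$ and a function $l\ge0$ on $C$, vanishing only on $S$, such that

$$\langle r,x-x^*\rangle+\varphi(x)-\varphi(x^*)\ge l(x)\quad\text{for all }x\in\operatorname{int}C,\ r\in F(x);$$

(iii) $l$ is Lipschitz on $\operatorname{int}C$, and $\liminf l(u^k)\ge l(u)$ whenever $u^k\in\operatorname{int}C$ and $u^k\rightharpoonup u$;

(iv) $\nabla h$ is weakly sequentially continuous on $C$.

**THEOREM 3.4.** *Suppose that Assumptions (I) and (III) hold, that $E$ is monotone near zero and that $\sum\lambda_k(\varepsilon_k+\rho_k)<+\infty$. Then $x^k$ converges weakly to a solution of $(P)$.*

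*Proof.* All indices are taken large. By the monotonicity of $E$ near zero, $\varepsilon_kE(s)\le\gamma_k:=\rho_k+M\varepsilon_k$ for $\rho_k\le s\le R$.

Put $\kappa_j=\rho_j/\min_ic_i(w)$ and, for $u\in C$, let $u_j=u+\kappa_j(w-u)$. If $k\ge j$, then $c_i(u_j)\ge\rho_j\ge\rho_k$. The terms of $B(x,u_j)$ with $c_i(x)\le\rho_k$ are thus nonpositive, and $\varepsilon_kB(x,u_j)\le m\gamma_k$. So (2.4) yields, for $k\ge j$,

$$D(u_j,x^{k+1})-D(u_j,x^k)\le\mu_k[\langle r^k,u_j-x^k\rangle+\varphi(u_j)-\varphi(x^k)]+e_k',\tag{3.5}$$

where $e_k'=2L^2\lambda_k^2/\beta+\lambda_k(\Delta_k+m\gamma_k)$ is summable.

First take $u=z\in S$ and $j=k$. Since $D(\cdot,x)$ is Lipschitz on $C$, uniformly in $x\in C$,

$$\begin{aligned}&D(z_{k+1},x^{k+1})-D(z_k,x^k)+\mu_k[\langle r^k,x^k-z\rangle+\varphi(x^k)-\varphi(z)]\\&\qquad\le e'_k+M\lambda_k\kappa_k+M(\kappa_k-\kappa_{k+1}).\end{aligned}$$

The bracket is nonnegative by monotonicity, and the right-hand side is summable. Hence $D(z_k,x^k)$ converges, and so does $D(z,x^k)$. Taking $z=x^*$ also gives $\sum\mu_kl(x^k)<+\infty$.

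Next take $u=x^j$ in (3.5) and sum over $j\le k<n$. This gives

$$\|x^n-x^j\|^2\le M(t_n-t_j)+o(1)\quad\text{as }j\to+\infty,\text{ uniformly in }n\ge j.$$

Suppose that $l(x^j)\ge2\alpha>0$ for infinitely many $j$. Since $l$ is Lipschitz, there is $T>0$ such that, for all large such $j$, $l(x^n)\ge\alpha$ whenever $t_j\le t_n\le t_j+T$. Each of these blocks contributes at least $\alpha T$ to $\sum\mu_nl(x^n)$, which is impossible. So $l(x^k)\to0$, and all weak limit points lie in $S$.

We conclude as in [18]. If $z$ and $z'$ are weak limit points, then $D(z,x^k)-D(z',x^k)$ converges, hence so does $\langle\nabla h(x^k),z-z'\rangle$. By (iv), $\langle\nabla h(z)-\nabla h(z'),z-z'\rangle=0$, and thus $z=z'$. □

The logarithm has $E\equiv1$, so Theorem 3.3 does not apply to it. In the Euclidean case, part of the conclusion survives, still with no paramonotonicity.

**THEOREM 3.5.** *Suppose that Assumptions (I) and (III)(i) hold, that $H=\mathbb R^N$, that the $g_i$ are affine, and that $h=\frac12\|\cdot\|^2$ and $\theta=-\log$. If $\sum\lambda_k\varepsilon_k=+\infty$, then every limit point of $\{x^k\}$ solves $(P)$.*

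*Proof.* We show that the variance of the iterates over a sliding time window tends to zero. This replaces the comparison of a trajectory with its time shift that is used for flows (see [13]).

Put $\pi_k=2L^2\mu_k+\Delta_k$, and define $\Theta_{kn}$ by

$$\tfrac12\|x^{k+1}-x^{n+1}\|^2-\tfrac12\|x^k-x^{n+1}\|^2=\mu_k(\Theta_{kn}+\pi_k).\tag{3.6}$$

From (2.4) and $2Ld_k\le d_k^2/(2\mu_k)+2L^2\mu_k$, we get

$$\Theta_{kn}\le\langle r^k,x^n-x^k\rangle+\varphi(x^{n+1})-\varphi(x^{k+1})+L(d_n-d_k)+\varepsilon_kB(x^{k+1},x^{n+1}).$$

Here $B\le m$. Since $C$ is a polytope, there is also $\sigma>0$ with

$$B(x,u)+B(u,x)=-\sum_i\frac{(c_i(x)-c_i(u))^2}{c_i(x)c_i(u)}\le-\sigma\|x-u\|^2\quad\text{for }x,u\in\operatorname{int}C.$$

Consequently $\Theta_{kn}\le M$ for all $k,n$. By the monotonicity of $F$, for $k\le n$,

$$\Theta_{kn}+\Theta_{nk}\le-\sigma\varepsilon_n\|x^{k+1}-x^{n+1}\|^2+m(\varepsilon_k-\varepsilon_n).\tag{3.7}$$

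For $t_k\le t<t_{k+1}$, write $k(t)=k$, $X(t)=x^{k+1}$, $\mu(t)=\mu_k$, $\varepsilon(t)=\varepsilon_k$ and $\pi(t)=\pi_k$. The functions $\mu$ and $\pi$ are integrable on $[0,+\infty)$, while $\varepsilon$ is not, by Lemma 2.2. Fix $T>0$ and let

$$U(t)=\frac14\int_t^{t+T}\!\!\int_t^{t+T}\|X(\tau)-X(\tau')\|^2\,d\tau\,d\tau'.$$

This function is Lipschitz. Set $W=[t_{k(t)+1},t_{k(t+T)+1})$. By (3.6), for almost every $t$,

$$U'(t)=\int_t^{t+T}\!\!\int_W[\Theta_{k(\tau)k(\tau')}+\pi(\tau)]\,d\tau\,d\tau'.$$

The sets $W\times[t,t+T]$ and $[t,t+T]^2$ both contain the square $(W\cap[t,t+T])^2$, and exceed it by an area of order $\mu(t)+\mu(t+T)$. We use (3.7) on this square and $\Theta\le M$ elsewhere. For large $t$, this gives

$$U'(t)\le-2\sigma\varepsilon(t+T)U(t)+M\Big[\mu(t)+\mu(t+T)+\varepsilon(t)-\varepsilon(t+T)+\int_t^{t+T+1}\pi\Big].$$

The bracket is integrable, so $U(t)\to0$ by Gronwall's lemma.

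Summing (3.6) over $k>n$ also gives $\|X(\tau')-X(\tau)\|^2\le M|\tau'-\tau|+o(1)$ as $\tau,\tau'\to+\infty$. Together with $U(t)\to0$, this shows that the diameter of $X([t,t+T])$ tends to zero, for every $T$. By a diagonal argument, each limit point of $\{x^k\}$ is then a limit of averages $\bar x^p$ as in Lemma 3.1. It therefore lies in $S$. □

## 4. Necessity of the conditions.

In all our examples, $h=\frac12\|\cdot\|^2$, $\varphi=\varphi^k=0$, $C$ is a box given by its usual affine inequalities, and $F$ is Lipschitz with $\|F\|\le1$ on $C$. The algorithm then reads

$$x^{k+1}=x^k-\lambda_k[F(x^k)+\varepsilon_k\nabla b(x^{k+1})].\tag{4.1}$$

The partial derivative of $b$ in a coordinate ranging over $[-1,1]$, or over $[0,1]$, is respectively

$$Z(\xi)=\theta'(1+\xi)-\theta'(1-\xi)\qquad\text{or}\qquad Q(y)=\theta'(y)-\theta'(1-y).$$

Both functions are increasing, $Z$ is odd, and $Q(0+)=-\infty$.

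**PROPOSITION 4.1.** *Let $\sum\lambda_k\varepsilon_k<+\infty$, $C=[-1,1]^2$ and $F(\xi,v)=\frac12(-v,\xi)$. If $x^0\ne0$, then $x^k$ does not converge to the unique solution $0$.*

*Proof.* By monotonicity, a solution $x^*$ satisfies $\langle F(u),x^*\rangle\le\langle F(u),u\rangle=0$ for all $u\in C$, so $x^*=0$.

We have $\|x^k-\lambda_kF(x^k)\|\ge\|x^k\|$ and $\nabla b(0)=0$, so no iterate is zero. If $x^k\to0$, then $\|\nabla b(x^{k+1})\|\le M\|x^{k+1}\|$ for large $k$, and (4.1) gives $(1+M\lambda_k\varepsilon_k)\|x^{k+1}\|\ge\|x^k\|$. This is impossible, since $\prod(1+M\lambda_k\varepsilon_k)<+\infty$. □

The other two examples share one mechanism. A weak but nonsummable force presses the iterates against a slanted wall, along which they slide. Later a lower wall, slanted the other way, takes over. The construction is in the spirit of the zigzagging central paths of [14].

**LEMMA 4.2.** *Let $a,K>0$, an index $i$ and a sequence $\bar f_k\to0$ be given. There is an index $j$ with the following property. Suppose that, for $k\ge i$,*

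$$v_k\le1,\qquad v_{k+1}=v_k-\lambda_k(p_k-f_k),\qquad p_k\ge0,$$

*that $p_k\ge K$ if $v_k>4a$, and that $f_k\le\bar f_k$ if $v_{k+1}>5a$. Then $v_k\le5a$ for all $k\ge j$.*

*Proof.* Choose $k_1\ge i$ such that $\bar f_k\le K/2$ and $\lambda_kK\le2a$ for $k\ge k_1$. For these $k$, the inequality $v_{k+1}>5a$ implies $v_k>4a$, and hence $v_k\ge v_{k+1}+\lambda_kK/2$. If $v_n>5a$ with $n>k_1$, backward induction gives $1\ge v_{k_1}\ge\frac K2\sum_{k=k_1}^{n-1}\lambda_k$. This bounds $n$. □

Let $s_n=(-1)^n$, and let $0<\delta_1\le1/10$ and $0<\delta_{n+1}\le\delta_n/5$. For weights $K_n>0$ with $\sum K_n\le1/8$, define on $[-1,1]^2$

$$\omega(\xi,v)=\frac12\sum_{n\ge1}K_n\big(\max\{0,\ v-\delta_n(2+s_n\xi)\}\big)^2.$$

This function is convex, $\nabla\omega$ is Lipschitz, and $\|\nabla\omega\|\le1/4$.

**LEMMA 4.3.** *Let $\bar\xi\in(0,1)$. For each $n$, let an index $i_n$ and sequences $\bar f^n_k$, $\underline f^n_k$ be given, with*

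$$\lim_k\bar f_k^n=0,\qquad\sum_k\lambda_k[\delta_n\underline f^n_k-\varepsilon_kZ(\bar\xi)]=+\infty.$$

*The weights $K_n$ can be chosen so that the following holds. Suppose that $(\xi_k,v_k)\in(-1,1)^2$ satisfies*

$$\begin{aligned}\xi_{k+1}&=\xi_k-\lambda_k[\partial_\xi\omega(\xi_k,v_k)+\varepsilon_kZ(\xi_{k+1})],\\v_{k+1}&=v_k-\lambda_k[\partial_v\omega(\xi_k,v_k)-f_k].\end{aligned}$$

*Suppose also that, for all $n$ and all $k\ge i_n$,*

$$f_k\le\bar f^n_k\ \text{ if }v_{k+1}>5\delta_n,\qquad f_k\ge\underline f^n_k\ \text{ if }v_{k+1}\le5\delta_n.\tag{4.2}$$

*Then $\limsup\xi_k\ge\bar\xi$ and $\liminf\xi_k\le-\bar\xi$.*

*Proof.* Put $K_1=1/16$, and suppose that $K_1,\dots,K_n$ have been chosen. Whatever the later weights, $\partial_v\omega\ge0$ everywhere and $\partial_v\omega\ge K_n\delta_n$ where $v>4\delta_n$. Lemma 4.2 gives $j_n\ge\max\{n,i_n\}$, independent of the later weights, such that $v_k\le5\delta_n$ for $k\ge j_n$. Choose $k_n>j_n$, and then $K_{n+1}\le K_n/2$, so that

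$$\sum_{k=j_n}^{k_n-1}\lambda_k[\delta_n\underline f^n_k-\varepsilon_kZ(\bar\xi)]>5,\qquad2K_{n+1}\sum_{k=j_n}^{k_n-1}\lambda_k\le1.$$

This defines all the weights.

Fix $n$, and follow $Y_k=s_n\xi_k+\delta_nv_k$ for $j_n\le k\le k_n$. The terms of $\omega$ act on it as follows.

- Those of index less than $n$ have zero gradient, because $v_k\le5\delta_n\le\delta_{n-1}$.
- The gradient of the $n$th term is parallel to $(-s_n\delta_n,1)$, so it does not change $Y_k$.
- The later terms change $Y_k$ by at most $2K_{n+1}\lambda_k$ in one step.

If $s_n\xi_{k+1}\le\bar\xi$ for all $j_n\le k<k_n$, then for these $k$

$$Y_{k+1}-Y_k\ge\lambda_k[\delta_n\underline f_k^n-\varepsilon_kZ(\bar\xi)-2K_{n+1}].$$

Summing gives $Y_{k_n}-Y_{j_n}>4$, although $|Y_k|\le2$. So $s_n\xi_k>\bar\xi$ for some $k>j_n\ge n$. □

In the first application, the force is the barrier itself.

**PROPOSITION 4.4.** *Suppose that $\theta$ is not sublogarithmic and that $\sum\lambda_k\varepsilon_k=+\infty$. There is a convex function $\omega$ with Lipschitz gradient on $C=[-1,1]\times[0,1]$ such that, for $F=\nabla\omega$, the iterates do not converge from any starting point.*

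*Proof.* Since $\limsup_{s\downarrow0}E(s)>0$, we can choose $\eta>0$ and the numbers $\delta_n$ so that $E(5\delta_n)\ge15\eta$ and $\delta_n|\theta'(1/2)|\le\eta$ for all $n$. Then $-\delta_nQ(5\delta_n)\ge2\eta$. Choose $\bar\xi\in(0,1)$ with $Z(\bar\xi)\le\eta$.

The iteration (4.1) has the form required in Lemma 4.3, with $f_k=-\varepsilon_kQ(v_{k+1})$. As $Q$ is increasing, (4.2) holds with $\bar f^n_k=\underline f^n_k=-\varepsilon_kQ(5\delta_n)$. Finally, $\delta_n\underline f^n_k-\varepsilon_kZ(\bar\xi)\ge\eta\varepsilon_k$, so the lemma applies. □

In the second application, the weights $\varepsilon_k$ are too small to produce the sliding directly. However, the barrier keeps one coordinate at a distance at least $\rho_k$ from the boundary, and a skew coupling turns this distance into a force.

**PROPOSITION 4.5.** *Suppose that $\sum\lambda_k\varepsilon_k<+\infty$ and $\sum\lambda_k\rho_k=+\infty$. There is a Lipschitz paramonotone operator on $C=[-1,1]^2\times[0,1]$ for which the iterates do not converge from any starting point.*

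*Proof.* Take $\delta_n=10^{-n}$, $\bar\xi=1/2$ and

$$F(\xi,v,y)=\Big(\partial_\xi\omega,\ \ \partial_v\omega+\tfrac18(\min\{v,0\}-y),\ \ \tfrac18(2+v+y)\Big).$$

Then $\|F\|\le1$, and the third component $F_3$ takes values in $[1/8,1/2]$.

*1. The operator is paramonotone.* It is the sum of the skew map $(0,-y,v)/8$ and the gradient of the convex function

$$\Omega=\omega+(\min\{v,0\}^2+y^2)/16+y/4.$$

Let $\langle F(x)-F(x'),x-x'\rangle=0$. Then $\Omega$, and so each of its terms, is affine on $[x,x']$, and $\nabla\Omega(x)=\nabla\Omega(x')$. In particular $y=y'$.

If $v\ne v'$, a subsegment lies in $\{v<0\}$, or in $\{v>3\delta_n\}$ for some $n$. In the first case, $\min\{v,0\}^2$ is not affine on it. In the second, the terms $n$ and $n+1$ of $\omega$ are not both affine on it, since their linear forms are independent. So $v=v'$, and $F(x)=F(x')$.

*2. Bounds on $y_k$ that do not depend on the weights or on $x^0$.* We have

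$$y_{k+1}=y_k-\lambda_k[F_3(x^k)+\varepsilon_kQ(y_{k+1})].$$

Lemma 4.2, with $K=1/8$ and $a$ arbitrarily small, gives a sequence $\bar y_k\to0$ with $y_k\le\bar y_k$.

Choose $k_0$ with $\varepsilon_{k_0}|\theta'(1/2)|\le1/2$, so that $\rho_k<1/2$ for $k\ge k_0$. For these $k$, the inequality $y_{k+1}<\rho_k$ implies $-\varepsilon_kQ(y_{k+1})\ge1/2\ge F_3(x^k)$. Hence $y_{k+1}\ge\min\{y_k,\rho_k\}$.

The recursion also gives $-\lambda_{k_0}\varepsilon_{k_0}Q(y_{k_0+1})\le1+\lambda_{k_0}$, so $y_{k_0+1}$ has a fixed positive lower bound. As $\rho_k\downarrow0$, we get $y_k\ge\rho_k$ from a fixed index on.

*3. Verification of (4.2).* Here

$$f_k=\tfrac18(y_k-\min\{v_k,0\})-\varepsilon_kZ(v_{k+1}).$$

If $v_{k+1}>5\delta_n$, then $f_k\le1/4$. So $v_k\ge v_{k+1}-\lambda_k/4>0$ once $\lambda_k\le20\delta_n$, and then $f_k\le\bar f_k^n:=\bar y_k/8$.

If $v_{k+1}\le5\delta_n$, then $f_k\ge\underline f^n_k:=\rho_k/8-\varepsilon_kZ(1/2)$ from a fixed index on. By hypothesis, the series in Lemma 4.3 diverges to $+\infty$, and the lemma applies. □

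We can now answer the question of the introduction.

**THEOREM 4.6.** *Fix a generator $\theta$ and sequences $\lambda_k$, $\varepsilon_k$ as in (2.1).*

*(a) The following statements are equivalent:*

1. *Whenever Assumptions (I) and (II) hold, every sequence generated by the algorithm converges strongly to a solution.*
2. *For every Lipschitz monotone $F$ on a box in $\mathbb R^2$, with $\varphi=0$ and $h=\frac12\|\cdot\|^2$, every generated sequence converges to a solution.*
3. *$\theta$ is sublogarithmic and $\sum\lambda_k\varepsilon_k=+\infty$.*

*(b) If $E$ is monotone near zero, the following statements are equivalent:*

1. *Whenever Assumptions (I), (II) and (III) hold, every generated sequence converges weakly to a solution.*
2. *For every Lipschitz paramonotone $F$ on a box in $\mathbb R^2$ or $\mathbb R^3$, with $\varphi=0$ and $h=\frac12\|\cdot\|^2$, every generated sequence converges to a solution.*
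3. *$\theta$ is sublogarithmic or $\sum\lambda_k\rho_k<+\infty$.*

*Proof.* (a) Statement 2 is a special case of 1. It implies 3 by Propositions 4.1 and 4.4, and 3 implies 1 by Theorem 3.3.

(b) The problems in 2 satisfy Assumption (III) with $l(x)=\langle F(x),x-x^*\rangle$. Indeed, $l(x)\ge\langle F(x^*),x-x^*\rangle\ge0$. If $l(x)=0$, paramonotonicity gives $F(x)=F(x^*)$, so $\langle F(x),u-x\rangle=\langle F(x^*),u-x^*\rangle\ge0$ for all $u\in C$. Thus 1 implies 2.

If 3 fails, then Proposition 4.4 or Proposition 4.5 applies, according as $\sum\lambda_k\varepsilon_k$ diverges or converges. Gradients of convex functions are paramonotone, so 2 fails in both cases.

Finally assume 3, and recall that $\rho_k=\varepsilon_kE(\rho_k)$. There are three cases.

- If $\theta$ is sublogarithmic and $\sum\lambda_k\varepsilon_k=+\infty$, Theorem 3.3 applies.
- If $\theta$ is sublogarithmic and $\sum\lambda_k\varepsilon_k<+\infty$, then $\rho_k=O(\varepsilon_k)$ and Theorem 3.4 applies.
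- If $\theta$ is not sublogarithmic, then $\sum\lambda_k\rho_k<+\infty$ and $E(0+)>0$. So $\varepsilon_k=O(\rho_k)$, and Theorem 3.4 applies again. □

Let us specialize to the classical barriers, writing $\nu_k=1/\varepsilon_k$ as in [18]. By part (b), the exact replacement for (1.1) in our setting is

$$\sum\lambda_k/\nu_k<+\infty\ \text{ for }\theta=-\log s,\qquad\sum\lambda_k/\sqrt{\nu_k}<+\infty\ \text{ for }\theta=1/s.$$

For example, take $\lambda_k=1/k$ and $\nu_k=(\log k)^\gamma$ for $k\ge2$, with $\gamma>0$. Convergence on the class of part (b) holds exactly for $\gamma>1$ with the logarithmic barrier, and exactly for $\gamma>2$ with the inverse barrier. By part (a), no choice of $\nu_k$ makes either barrier converge on all monotone problems. In contrast, $\theta(s)=\sqrt{1+\log(1+1/s)}$ with $\gamma\le1$ gives strong convergence on every problem satisfying Assumptions (I) and (II).

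Some questions remain open. We have not treated unbounded feasible sets or nonmonotone weights, and part (b) leaves out generators for which $E$ oscillates near zero. We also do not know whether Theorem 3.5 holds for every generator and every auxiliary function $h$.
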